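\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf A Short Proof of the Diffusion Approximation\\ for Momentum SGD in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Chen, Zhou and Zhao described Momentum Stochastic Gradient Descent (MSGD) with a small step size by two limits: a rescaled gradient flow for the iterates, and an Ornstein--Uhlenbeck process for their fluctuations near a stationary point. We give a short proof of both limits in the same nonconvex setting. It rests on one deterministic inequality, which compares the algorithm with a linear recursion \emph{driven by the algorithm's own noise}. This inequality yields the gradient flow, the confinement near a local optimum, and the linearization there. The proof needs no limit theorem of stochastic approximation, no Lyapunov function, and no preliminary moment bound on the iterates. It also gives an explicit error bound for the first limit, and quantifies a burn-in period that the original statements need but omit.
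\end{abstract}

\section{Introduction}

Many learning tasks take the form of a nonconvex stochastic program
\begin{equation}\label{problem}
\min_{x\in\RR^d}\ \cF(x)=\EE[f(x,\xi)],
\end{equation}
where $\xi$ is a random data point. A common solver is Momentum Stochastic Gradient Descent (MSGD), the stochastic version of the heavy ball method of \citet{polyak}. Given a step size $\eta>0$ and a fixed momentum parameter $\mu\in[0,1)$, it draws a fresh sample $\xi_k$ and sets
\begin{equation}\label{msgd}
x_{k+1}=x_k-\eta\nabla f(x_k,\xi_k)+\mu(x_k-x_{k-1}).
\end{equation}

The main result of \citet{liu} is a diffusion approximation of \eqref{msgd} as $\eta\to0$, in two parts. Their \emph{ODE theorem} (Theorem 3.1 there) says that the iterates follow the gradient flow at $1/(1-\mu)$ times its usual speed. Their \emph{SDE theorem} (the first theorem of Section 4.1 there) says that the error near a local optimum, divided by $\sqrt\eta$, becomes a stationary Ornstein--Uhlenbeck (O-U) process. Their conclusions on saddle points, step size annealing and streaming PCA are drawn from these limits.

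The original proof of the ODE theorem extracts convergent subsequences and identifies their limits by a martingale characterization. The proof of the SDE theorem constructs a fixed-state Markov chain and checks eight hypotheses of a general theorem of \citet[Theorem 10.8.1]{kushner}. Recent treatments of the Gaussian limit are more direct \citep{lee,keslin}. However, they begin with moment bounds on the nonlinear iterates, which they obtain from strong convexity. This leads to our question:
\begin{center}
\textbf{\emph{Can both limits be proved by estimating only linear sums of the noise?}}
\end{center}

We show that they can. A well-known change of variables first removes the momentum term. We then run a linear recursion on the same noise as the algorithm, and bound the distance between the two \emph{in terms of the linear recursion alone} (Lemma~\ref{lem:compare}). This bound is used three times.
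\begin{itemize}
\item \emph{It gives the ODE limit}, when we compare with the plain sum of the noise.
\item \emph{It keeps the iterates near a local optimum}, because the linear recursion stays small for an exponentially long time.
\item \emph{It makes the linearization error $o(\sqrt\eta)$}, because the linear recursion has size $\sqrt\eta$.
\end{itemize}
What remains is a weighted sum of bounded martingale differences, whose characteristic function we compute directly. One argument covers both the stationary limit at an optimum and the finite-time limit at a saddle point.

Read literally, the SDE theorem and the last clause of the ODE theorem can fail at time zero, and that clause also fails if the flow escapes to infinity. Remarks~\ref{rem:ode} and~\ref{rem:sde} explain the corrections. Our statements include every case in which the literal ones are true.

Section~\ref{sec:setup} gives the setting and the two lemmas. Sections~\ref{sec:ode} and~\ref{sec:sde} treat the global and the local limit. Section~\ref{sec:discuss} discusses earlier work and the origin of each idea. Appendix~\ref{app:tools} states the textbook facts we use, and Appendices~\ref{app:ode} and~\ref{app:sde} contain the complete proofs.

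\section{Momentum SGD}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The samples $\xi_0,\xi_1,\dots$ are i.i.d., and
\[
\EE[\nabla f(x,\xi)]=\nabla\cF(x),\qquad \Sigma(x):=\Cov[\nabla f(x,\xi)].
\]
The following assumption of \citet{liu} is in force throughout.

\begin{assumption}\label{ass:main}
There are $C,L>0$ such that $\|\nabla f(x,\xi)\|\le C$ for all $x,\xi$, and $\nabla\cF$ is $L$-Lipschitz.
\end{assumption}

We run \eqref{msgd} for $k\ge0$. The initial pair $(x_{-1},x_0)$ is independent of the samples. It may be random and may depend on $\eta$, subject only to $\|x_0-x_{-1}\|\le C\eta/(1-\mu)$. The start from rest used by \citet{liu} is the case $x_{-1}=x_0$, with indices shifted by one. Define
\[
b(x)=-\frac{\nabla\cF(x)}{1-\mu},\qquad
\gamma_k=\frac{\nabla\cF(x_k)-\nabla f(x_k,\xi_k)}{1-\mu},\qquad
\ell=\frac{L}{1-\mu},\qquad c=\frac{C}{(1-\mu)^2}.
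\]
Then $b$ is $\ell$-Lipschitz and $\|b\|\le c$. With $\cG_k=\sigma(x_{-1},x_0,\xi_0,\dots,\xi_{k-1})$, the noise satisfies
\begin{equation}\label{noise}
\|\gamma_k\|\le2c,\quad \EE\|\gamma_k\|^2\le c^2,\quad \EE[\gamma_k\mid\cG_k]=0,\quad
\EE[\gamma_k\gamma_k^\top\mid\cG_k]=\Gamma(x_k):=\frac{\Sigma(x_k)}{(1-\mu)^2}.
\end{equation}

The first lemma is the standard change of variables for the heavy ball method \citep{ghadimi,yang,yuan}.

\begin{lemma}\label{lem:z}
Let $z_k=x_k+\frac{\mu}{1-\mu}(x_k-x_{k-1})$. For every $k\ge0$,
\[
z_{k+1}=z_k+\eta b(x_k)+\eta\gamma_k,\qquad
\|x_k-x_{k-1}\|\le\frac{C\eta}{1-\mu},\qquad \|z_k-x_k\|\le c\eta .
\]
\end{lemma}
\begin{proof}
Since $(1-\mu)z_k=x_k-\mu x_{k-1}$, the identity is a rearrangement of \eqref{msgd}. The first bound follows by induction from $\|x_{k+1}-x_k\|\le\mu\|x_k-x_{k-1}\|+C\eta$, and it implies the second.
\end{proof}

By the first bound, we may restart the clock at any deterministic iteration. Also, shifting the index by one moves the iterates by $O(\eta)$, which affects none of the limits below.

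The second lemma is a form of Gronwall's inequality. Its point is that $v$ does not appear on the right-hand side.

\begin{lemma}[Comparison]\label{lem:compare}
Let $B$ be a matrix, let $\epsilon,\rho\ge0$ and $q\ge\|B\|+\epsilon\eta$. Suppose $v_0=w_0$ and
\[
v_{j+1}=Bv_j+\eta\gamma_j+\eta R_j,\qquad w_{j+1}=Bw_j+\eta\gamma_j .
\]
If $\|R_j\|\le\epsilon\|v_j\|+\rho$ for all $j<k$, then
\[
\|v_k-w_k\|\le\eta\sum_{j<k}q^{k-1-j}\big(\epsilon\|w_j\|+\rho\big).
\]
\end{lemma}
\begin{proof}
Subtract the recursions, so that the noise cancels, and use $\|v_j\|\le\|v_j-w_j\|+\|w_j\|$. This gives
$\|v_{j+1}-w_{j+1}\|\le q\|v_j-w_j\|+\eta(\epsilon\|w_j\|+\rho)$. Now iterate.
\end{proof}

\section{Global Dynamics and the ODE Limit}\label{sec:ode}

Let $X^\eta(t)=x_{\lfloor t/\eta\rfloor}$. For processes, $\Rightarrow$ denotes weak convergence in the Skorokhod space $D^d[0,\infty)$ as $\eta\to0$. Let $S=\{x:\nabla\cF(x)=0\}$ and $N_\delta(S)=\{x:\dist(x,S)<\delta\}$.

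\begin{theorem}\label{thm:ode}
Fix $x_0\in\RR^d$, and let $X$ be the solution of
\begin{equation}\label{ode}
\dot X=-\frac1{1-\mu}\nabla\cF(X),\qquad X(0)=x_0 .
\end{equation}
Then $X^\eta\Rightarrow X$. In fact, for all $\eta,T>0$,
\begin{equation}\label{rate}
\EE\sup_{t\le T}\|X^\eta(t)-X(t)\|\le c\,e^{\ell T}\big(2\sqrt{\eta T}+3\eta\big).
\end{equation}
Suppose further that $\dist(X(t),S)\to0$ as $t\to\infty$, which holds whenever $X$ is bounded. For $\delta>0$, let $t_\delta$ be any time from which on $\dist(X(t),S)\le\delta/2$, and let $T^\eta=\log(1/\eta)/(4\ell)$. Then
\begin{equation}\label{stay}
\lim_{\eta\to0}\PP\big(\exists\,t\in[t_\delta,T^\eta]:\ X^\eta(t)\notin N_\delta(S)\big)=0 .
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
Apply Lemma~\ref{lem:compare} to $v_k=z_k-X(k\eta)$ with $B=I$. The linear recursion is then a martingale, and Doob's inequality gives \eqref{rate}. This bound still tends to zero at $T=T^\eta$, which gives \eqref{stay}. The details are in Appendix~\ref{app:ode}.
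\end{proof}

\begin{remark}\label{rem:ode}
\citet{liu} state \eqref{stay} for an unspecified horizon tending to infinity, with $t_\delta=0$ and no condition on $X$. Taking $t=0$ shows that this can hold for all $\delta$ only if $x_0\in S$. In that case $X\equiv x_0$, and Theorem~\ref{thm:ode} does allow $t_\delta=0$. Our condition on $X$ is necessary: if \eqref{stay} holds for some $t_\delta$ and some horizon tending to infinity, then \eqref{rate} forces $\dist(X(t),S)\le\delta$ for all $t\ge t_\delta$. The condition is not automatic, since $S$ is empty for $f(x,\xi)=2x+\sin x$.
\end{remark}

\section{Local Dynamics and the SDE Limit}\label{sec:sde}

We now fix $x^*\in S$ and study the normalized error $U^\eta(t)=(X^\eta(t)-x^*)/\sqrt\eta$.

\begin{assumption}\label{ass:local}
At the point $x^*$, the gradient $\nabla\cF$ is differentiable and $\Sigma(\cdot)$ is continuous.
\end{assumption}

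Both properties belong to the setting of \citet{liu}, where the Hessian exists at stationary points and the covariance is constant. We need no continuity of $\nabla f(\cdot,\xi)$, and no condition on the other stationary points. Put
\[
A=\frac{\nabla^2\cF(x^*)}{1-\mu},\qquad \lambda=\lambda_{\min}(A).
\]
The matrix $A$ is symmetric and $\|A\|\le\ell$. The limiting equation is
\begin{equation}\label{sde}
dU=-\frac{1}{1-\mu}\nabla^2\cF(x^*)\,U\,dt+\frac1{1-\mu}\,dW_t,
\end{equation}
where $W$ is a Wiener process with covariance $\Sigma(x^*)=\EE[\nabla f(x^*,\xi)\nabla f(x^*,\xi)^\top]$. Its solutions are
\begin{equation}\label{ou}
U(t)=e^{-At}U(0)+\frac1{1-\mu}\int_0^te^{-A(t-u)}\,dW_u .
\end{equation}

\subsection{The Limit Around Local Optima}

Let $\lambda>0$. With $W$ extended to negative times, the process $\frac1{1-\mu}\int_{-\infty}^te^{-A(t-u)}dW_u$ is a stationary solution of \eqref{sde}. It is the only one in law, since the first term of \eqref{ou} vanishes as $t\to\infty$. The symbols $O_P$ and $o_P$ refer to $\eta\to0$.

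\begin{theorem}\label{thm:opt}
Suppose Assumption~\ref{ass:local} holds, $\lambda>0$, and $x_0\to x^*$ in probability. Let $s_\eta\to\infty$ be deterministic times such that
\[
\eta\log s_\eta\to0\qquad\text{and}\qquad e^{-\kappa s_\eta}U^\eta(0)=O_P(1)\ \text{ for some }\kappa\in(0,\lambda).
\]
Then $U^\eta(s_\eta+\cdot)$ converges weakly to the stationary solution of \eqref{sde}.
\end{theorem}

The last hypothesis is automatic if $U^\eta(0)=O_P(1)$, or if $s_\eta\ge\log(1/\eta)/(2\kappa)$.

\begin{proof}[Proof Sketch]
Apply Lemma~\ref{lem:compare} to $v_k=z_k-x^*$ with $B=I-\eta A$. In a small ball around $x^*$, the constant $\epsilon$ is as small as we like. The linear recursion $w$ stays near zero by the Azuma--Hoeffding inequality, so by induction $z$ never leaves the ball. The same bound then shows that $v-w$ has order $\epsilon\sqrt\eta$ after the burn-in. Finally, $w/\sqrt\eta$ is a discrete version of the stochastic integral above, and we pass to the limit in its characteristic function. The details are in Appendix~\ref{app:sde}.
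\end{proof}

Restarting the clock gives the result for a start far from $x^*$. Case (b) below is the convergence hypothesis invoked in the proof of \citet{liu}. Case (a) replaces it by a condition on the ODE.

\begin{corollary}\label{cor:opt}
Suppose Assumption~\ref{ass:local} holds, $\lambda>0$, and $\liminf_{\eta\to0}s_\eta/\log(1/\eta)>1/(2\lambda)$. The conclusion of Theorem~\ref{thm:opt} holds in each of the following cases.
\begin{itemize}
\item[(a)] The point $x_0$ is fixed, the solution of \eqref{ode} tends to $x^*$, and $\eta\log s_\eta\to0$.
\item[(b)] $X^\eta(t_\eta)\to x^*$ in probability whenever $t_\eta\to\infty$ and $t_\eta\le s_\eta$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:sde}
The SDE theorem of \citet{liu} is printed without the shift $s_\eta$. In that form it requires $U^\eta(0)$ to converge to the stationary law, which is impossible for a deterministic start if $\Sigma(x^*)\ne0$. When $U^\eta(0)$ does converge to that law, the unshifted statement is a case of Theorem~\ref{thm:any} below.
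\end{remark}

\subsection{The Limit Around Saddle Points}

At a saddle point the relevant limit has no burn-in. The next theorem allows any sign of $\lambda$, so it also describes the transient phase near an optimum. It is proved together with Theorem~\ref{thm:opt}.

\begin{theorem}\label{thm:any}
Suppose Assumption~\ref{ass:local} holds and $U^\eta(0)$ converges in law to $U(0)$. Then $U^\eta\Rightarrow U$, where $U$ is given by \eqref{ou} with $W$ independent of $U(0)$.
\end{theorem}

If $\Sigma(x^*)\neq0$, then $U(1)$ has an independent, nonconstant Gaussian summand. Hence, for every $a>0$,
\[
\limsup_{\eta\to0}\PP\Big(\sup_{t>0}\|U^\eta(t)\|\le a\Big)\le\PP\big(\|U(1)\|\le a\big)<1 .
\]
This is the escape property that \citet{liu} deduce from the SDE at a saddle point.

\section{Discussions}\label{sec:discuss}

\noindent$\bullet$ {\bf Related Literature.}
Two recent papers are closest to our local analysis. \citet{lee} prove a central limit theorem for the last iterate of MSGD, after a logarithmic burn-in like that of Corollary~\ref{cor:opt}. \citet{keslin} prove the stationary O-U limit for the trajectory of SGD without momentum. Both assume strong convexity and stochastic gradients that are Lipschitz in mean square. Both compare with a linear recursion whose noise is frozen at the optimum.

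The equivalence of MSGD and SGD with step size $\eta/(1-\mu)$ is proved by \citet{yuan} in mean square for strongly convex objectives, and by \citet{wang} as a weak approximation for $C^\infty$ coefficients. \citet{kovachki} treat the limit \eqref{ode} without noise. \citet{zantedeschi} derive finite-time fluid and fluctuation limits without momentum, using the martingale functional central limit theorem. Several of these papers allow unbounded noise, which Assumption~\ref{ass:main} excludes.

\medskip
\noindent$\bullet$ {\bf What Is Simplified.}
Lemma~\ref{lem:z} removes the fixed-state chain of \citet{liu}. The variance factor $(1-\mu)^{-2}$, which they assemble from three contributions, can be read off \eqref{noise}. That step is known, and it leaves an SGD-type recursion still to be analyzed. Table~\ref{tab} shows what we save in this remaining analysis. Two choices are responsible. We do not freeze the noise, so it cancels exactly. We also measure the nonlinear error by $w$ instead of by the iterates, so no prior estimate on them is needed.

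\begin{table}[htb]
\centering
\caption{Steps in a Proof of the Stationary Limit, Once the Momentum Is Removed.}\label{tab}
\small
\begin{tabular}{|l|l|l|}
\hline
Task & Usual route & This paper\\
\hline
Size of the iterates & Lyapunov or moment recursion & Not needed\\
State-dependent noise & Freeze it and bound a second remainder & Cancels\\
Staying near $x^*$ & Convexity, a hypothesis, or an exit estimate & Inequality \eqref{key}\\
Nonlinear remainder & Moments of the iterates & Inequality \eqref{key}\\
O-U limit & A functional limit theorem & Direct computation\\
\hline
\end{tabular}
\end{table}

\noindent$\bullet$ {\bf Origin of the Ideas.}
Each tool we use is classical. Gronwall's inequality with a martingale bound is the textbook ODE method \citep{borkar}, so Theorem~\ref{thm:ode} is a routine consequence of Lemma~\ref{lem:z}. Linearization is the standard route to asymptotic normality in stochastic approximation \citep{sacks,pj}. Confining a nonlinear process through its linearization with the same noise follows the sample-path approach to SDEs of \citet{berglund}. The characteristic function argument is the classical proof of the martingale central limit theorem. Our contribution is to arrange these tools so that one comparison proves the whole nonconvex result.

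\medskip
\noindent$\bullet$ {\bf Extension.}
Nesterov's method evaluates the stochastic gradient at $\hat x_k=x_k+\mu(x_k-x_{k-1})$. Lemma~\ref{lem:z} then holds with $\hat x_k$ in place of $x_k$ inside $b$ and $\gamma_k$, and $\|z_k-\hat x_k\|\le c\eta$. With this substitution, made also in $\Gamma(x_k)$, all the proofs apply unchanged.

\begin{thebibliography}{99}
\small
\bibitem[Azuma(1967)]{azuma}
K.~Azuma (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19, 357--367.

\bibitem[Berglund and Gentz(2006)]{berglund}
N.~Berglund and B.~Gentz (2006). \emph{Noise-Induced Phenomena in Slow-Fast Dynamical Systems: A Sample-Paths Approach}. Springer.

\bibitem[Billingsley(1968)]{billingsley}
P.~Billingsley (1968). \emph{Convergence of Probability Measures}. Wiley.

\bibitem[Borkar(2008)]{borkar}
V.~S. Borkar (2008). \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press.

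\bibitem[Ghadimi et~al.(2014)]{ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian and M.~Johansson (2014). Global convergence of the heavy-ball method for convex optimization. arXiv:1412.7457.

\bibitem[Keslin and Wu(2026)]{keslin}
J.~Keslin and W.~B. Wu (2026). Strong Gaussian approximation of constant learning rate SGD: Bias and trajectory inference. arXiv:2610.14567.

\bibitem[Kovachki and Stuart(2021)]{kovachki}
N.~B. Kovachki and A.~M. Stuart (2021). Continuous time analysis of momentum methods. \emph{J. Mach. Learn. Res.} 22(17), 1--40.

\bibitem[Kushner and Yin(2003)]{kushner}
H.~J. Kushner and G.~G. Yin (2003). \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer.

\bibitem[Lee et~al.(2026)]{lee}
Y.~Lee, J.~Zummo and W.~B. Wu (2026). A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.

\bibitem[Liu et~al.(2018)]{liu}
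T.~Liu, Z.~Chen, E.~Zhou and T.~Zhao (2018). A diffusion approximation theory of momentum SGD in nonconvex optimization. arXiv:1802.05155. Journal version in \emph{Stochastic Systems}, doi:10.1287/stsy.2021.0083.

\bibitem[Polyak(1964)]{polyak}
B.~T. Polyak (1964). Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4(5), 1--17.

\bibitem[Polyak and Juditsky(1992)]{pj}
B.~T. Polyak and A.~B. Juditsky (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.

\bibitem[Sacks(1958)]{sacks}
J.~Sacks (1958). Asymptotic distribution of stochastic approximation procedures. \emph{Ann. Math. Statist.} 29, 373--405.

\bibitem[Wang et~al.(2024)]{wang}
R.~Wang, S.~Malladi, T.~Wang, K.~Lyu and Z.~Li (2024). The marginal value of momentum for small learning rate SGD. \emph{ICLR}. arXiv:2307.15196.

\bibitem[Yang et~al.(2016)]{yang}
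T.~Yang, Q.~Lin and Z.~Li (2016). Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257.

\bibitem[Yuan et~al.(2016)]{yuan}
K.~Yuan, B.~Ying and A.~H. Sayed (2016). On the influence of momentum acceleration on online learning. \emph{J. Mach. Learn. Res.} 17. arXiv:1603.04136.

\bibitem[Zantedeschi and Muthuraman(2026)]{zantedeschi}
D.~Zantedeschi and K.~Muthuraman (2026). Mini-batch covariance, diffusion limits, and oracle complexity in stochastic gradient descent: A sampling-design perspective. arXiv:2603.02417.
\end{thebibliography}

\appendix

\section{Summary of the Probabilistic Tools}\label{app:tools}

Besides L\'evy's continuity theorem and the basic rules of weak convergence, we use three facts.

\begin{itemize}
\item \emph{Doob's inequality.} A square-integrable martingale $M$ in $\RR^d$ satisfies $\EE\max_{k\le N}\|M_k\|^2\le4\,\EE\|M_N\|^2$.

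\item \emph{The Azuma--Hoeffding inequality} \citep{azuma}. Let $D_j$ be finitely many martingale differences in $\RR^d$ with $\|D_j\|\le c_j$, where the constants $c_j$ satisfy $\sum c_j^2\le\sigma^2$. Then
\begin{equation}\label{azuma}
\PP\Big(\Big\|\sum D_j\Big\|\ge a\Big)\le2d\,e^{-a^2/(2d\sigma^2)},\qquad
\EE\Big\|\sum D_j\Big\|^4\le16d^3\sigma^4 .
\end{equation}
The first bound is the scalar inequality applied to each coordinate. The second follows by integration.

\item \emph{Kolmogorov's criterion} \citep[Theorems 8.1 and 12.3]{billingsley}. Let $Y^\eta$ and $Y$ be continuous vector-valued processes on $[0,T]$. Suppose the finite-dimensional laws of $Y^\eta$ converge to those of $Y$, and $\EE\|Y^\eta(t)-Y^\eta(t')\|^4\le K|t-t'|^2$ for a constant $K$ and all $\eta,t,t'$. Then $Y^\eta$ converges weakly to $Y$ in the uniform topology.
\end{itemize}

\section{Proof of Theorem~\ref{thm:ode}}\label{app:ode}

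Since $b$ is Lipschitz and $\|b\|\le c$, the equation $\dot X=b(X)$ has a unique global solution, which is $c$-Lipschitz. Let $v_k=z_k-X(k\eta)$. By Lemma~\ref{lem:z},
\begin{equation}\label{cell}
\|x_k-X(t)\|\le\|v_k\|+2c\eta\qquad\text{for }t\in[k\eta,(k+1)\eta],
\end{equation}
and $v_{k+1}=v_k+\eta\gamma_k+\eta R_k$, where
\[
R_k=\frac1\eta\int_{k\eta}^{(k+1)\eta}\big[b(x_k)-b(X(t))\big]\,dt,\qquad \|R_k\|\le\ell\|v_k\|+2\ell c\eta .
\]
Put $w_k=v_0+\eta\sum_{j<k}\gamma_j$ and $m=\max_{k\le T/\eta}\|w_k\|+2c\eta$. Lemma~\ref{lem:compare}, with $B=I$, $\epsilon=\ell$ and $q=1+\ell\eta$, gives $\|v_k-w_k\|\le(q^k-1)m$ for $k\le T/\eta$. By \eqref{cell},
\[
\sup_{t\le T}\|X^\eta(t)-X(t)\|\le e^{\ell T}m .
\]
Since $\|v_0\|\le c\eta$, Doob's inequality and \eqref{noise} give $\EE m\le2c\sqrt{\eta T}+3c\eta$. This proves \eqref{rate}, and hence $X^\eta\Rightarrow X$.

At $T=T^\eta$ we have $e^{\ell T}=\eta^{-1/4}$, so the right-hand side of \eqref{rate} tends to zero. The event in \eqref{stay} forces $\sup_{t\le T^\eta}\|X^\eta(t)-X(t)\|\ge\delta/2$, so \eqref{stay} follows from Markov's inequality.

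Finally, let $X$ be bounded. The function $\|\nabla\cF(X(t))\|^2=-(1-\mu)\frac{d}{dt}\cF(X(t))$ is then integrable on $[0,\infty)$. It is also Lipschitz, so it tends to zero. Every limit point of $X$ therefore lies in $S$, and $\dist(X(t),S)\to0$. \qed

\section{Proofs for Section~\ref{sec:sde}}\label{app:sde}

\subsection{Proof of Theorems~\ref{thm:opt} and~\ref{thm:any}}

For Theorem~\ref{thm:any}, set $s_\eta=0$ and $\kappa=\lambda-1$. In both cases we may take $x^*=0$. We may also take $s_\eta=n\eta$ for an integer $n$, since rounding changes $U^\eta(s_\eta+\cdot)$ by $O(\sqrt\eta)$. Fix $T>0$ and put
\[
N=n+\lceil T/\eta\rceil,\qquad B=I-\eta A,\qquad q=1-\kappa\eta .
\]
We let $\eta$ be small, so that $0<\|B\|=1-\lambda\eta<q$. The letter $K$ denotes constants that depend only on $C,L,\mu,d,\lambda,\kappa,T$. Either $\kappa>0$ or $N\eta\le T+1$, and always $(N-n)\eta\le T+1$. Hence
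\begin{equation}\label{weights}
\max_{j\le N}q^j\le K,\qquad \eta\sum_{j<N}q^j\le K,\qquad \max_{n\le k\le N}q^{k-N}\le K .
\end{equation}
Since $z_0=\sqrt\eta\,U^\eta(0)+O(\eta)$, the hypotheses of either theorem give
\begin{equation}\label{start}
z_0=o_P(1),\qquad q^Nz_0=O_P(\sqrt\eta),\qquad \eta\log N\to0 .
\end{equation}

The linear recursion of Lemma~\ref{lem:compare}, started at $z_0$, is
\[
w_k=B^kz_0+y_k,\qquad y_k=\eta\sum_{j<k}B^{k-1-j}\gamma_j .
\]
For each $k\le N$, \eqref{weights} shows that \eqref{azuma} applies to $y_k$ with $\sigma^2=K\eta$. Thus
\begin{equation}\label{ybound}
\PP(\|y_k\|\ge a)\le2d\,e^{-a^2/(K\eta)},\qquad \EE\|y_k\|^4\le K\eta^2 .
\end{equation}
A union bound over $k$, together with \eqref{weights} and \eqref{start}, gives $\max_{k\le N}\|w_k\|=o_P(1)$.

\medskip
\noindent$\bullet$ {\bf Comparison.}
Fix $\epsilon\in(0,\lambda-\kappa]$. By Assumption~\ref{ass:local}, there is $r>0$ with $\|b(x)+Ax\|\le\epsilon\|x\|$ for $\|x\|\le r$. Lemma~\ref{lem:z} gives $z_{j+1}=Bz_j+\eta\gamma_j+\eta R_j$ with $R_j=b(x_j)+Az_j$, and
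\[
\|R_j\|\le\epsilon\|z_j\|+\ell c\eta\qquad\text{whenever }\|z_j\|\le r .
\]
So if $k\le N$ and $\|z_j\|\le r$ for all $j<k$, Lemma~\ref{lem:compare} and \eqref{weights} yield
\begin{equation}\label{key}
\|z_k-w_k\|\le\epsilon\eta\sum_{j<k}q^{k-1-j}\|w_j\|+K\eta .
\end{equation}

We draw two conclusions. First, \eqref{key} implies $\|z_k\|\le\Delta:=K(\max_{j\le N}\|w_j\|+\eta)$, and $\Delta=o_P(1)$. On the event $\{\Delta\le r\}$, whose probability tends to one, induction on $k$ therefore gives \eqref{key} and $\|z_k\|\le\Delta$ for all $k\le N$. In particular,
\begin{equation}\label{confine}
\max_{k\le N}\|x_k\|=o_P(1).
\end{equation}

Second, on the same event, \eqref{key} and \eqref{weights} give $\max_{n\le k\le N}\|z_k-w_k\|\le K\epsilon Q+K\eta$, where
\[
Q:=\eta\sum_{j<N}q^{N-1-j}\|w_j\|\le\frac{q^N\|z_0\|}{\lambda-\kappa}+\eta\sum_{j<N}q^{N-1-j}\|y_j\| .
\]
Here we used $\sum_{j<N}q^{N-1-j}\|B\|^j\le q^N/(q-\|B\|)$. The first term on the right is $O_P(\sqrt\eta)$ by \eqref{start}. The second has mean at most $K\sqrt\eta$ by \eqref{weights} and \eqref{ybound}. Neither $Q$ nor $K$ depends on $\epsilon$, which is arbitrarily small. Therefore
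\begin{equation}\label{linear}
\max_{n\le k\le N}\|x_k-w_k\|=o_P(\sqrt\eta).
\end{equation}

\medskip
\noindent$\bullet$ {\bf Limit Process.}
Let $Y^\eta$ be the piecewise linear process with $Y^\eta(j\eta)=y_{n+j}/\sqrt\eta$. By \eqref{noise} and \eqref{weights}, we always have $\|y_k\|\le K$ for $k\le N$. So each increment $y_{k+1}-y_k=\eta(\gamma_k-Ay_k)$ has norm at most $K\eta$, and \eqref{linear} gives
\begin{equation}\label{decomp}
U^\eta(s_\eta+t)=B^{n+\lfloor t/\eta\rfloor}z_0/\sqrt\eta+Y^\eta(t)+o_P(1)\qquad\text{uniformly in }t\in[0,T].
\end{equation}
In Theorem~\ref{thm:opt}, the first term has norm at most $e^{-\lambda s_\eta}\|z_0\|/\sqrt\eta$, which is $o_P(1)$ because $\lambda>\kappa$. In Theorem~\ref{thm:any}, it equals $e^{-At}U^\eta(0)+o_P(1)$ uniformly on $[0,T]$. As $T$ is arbitrary, it remains to show that $Y^\eta$ converges weakly, in the uniform topology on $[0,T]$, to
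\[
Y(t)=\frac1{1-\mu}\int_{-s}^te^{-A(t-u)}\,dW_u,\qquad s=\lim_{\eta\to0} s_\eta\in\{\infty,0\}.
\]
When $s=0$, we need this jointly with $U^\eta(0)$, with independent limits. We use Kolmogorov's criterion, adjoining $U^\eta(0)$ as a constant component in that case.

For $n\le k<k'\le N$, write $y_{k'}-y_k=\eta\sum_{k\le j<k'}(\gamma_j-Ay_j)$. By \eqref{azuma} and \eqref{ybound},
\[
\big(\EE\|y_{k'}-y_k\|^4\big)^{1/4}\le K\eta\sqrt{k'-k}+K\eta^{3/2}(k'-k)\le K\eta\sqrt{k'-k}.
\]
Hence $\EE\|Y^\eta(t)-Y^\eta(t')\|^4\le K|t-t'|^2$ at grid points, and by linear interpolation for all $t,t'\in[0,T]$.

For the finite-dimensional laws, fix finitely many $t_p\in[0,T]$ and $\theta_p\in\RR^d$, on which $K$ may now depend. With $k_p=n+\lfloor t_p/\eta\rfloor$,
\[
\sum_p\theta_p^\top Y^\eta(t_p)=\sqrt\eta\sum_{j<N}\phi_j^\top\gamma_j+O(\sqrt\eta),\qquad
\phi_j=\sum_{p:\,k_p>j}B^{k_p-1-j}\theta_p .
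\]
The vectors $\phi_j$ are deterministic, and \eqref{weights} gives $\|\phi_j\|\le K$ and $\eta\sum_{j<N}\|\phi_j\|^2\le K$. Let $a_j=\exp(-\frac\eta2\phi_j^\top\Gamma(0)\phi_j)\le1$. By \eqref{noise} and Taylor's formula,
\[
\EE\Big|\EE\big[e^{\ii\sqrt\eta\,\phi_j^\top\gamma_j}\mid\cG_j\big]-a_j\Big|\le\omega_\eta\,\eta\|\phi_j\|^2,\qquad
\omega_\eta=K\Big(\sqrt\eta+\max_{k<N}\EE\|\Gamma(x_k)-\Gamma(0)\|\Big).
\]
Since $\Gamma$ is bounded and is continuous at $0$, \eqref{confine} gives $\omega_\eta\to0$. For $\theta\in\RR^d$, define
\[
\psi_k=\EE\exp\Big(\ii\,\theta^\top U^\eta(0)+\ii\sqrt\eta\sum_{j<k}\phi_j^\top\gamma_j\Big).
\]
Conditioning on $\cG_j$ gives $|\psi_{j+1}-a_j\psi_j|\le\omega_\eta\,\eta\|\phi_j\|^2$. These errors sum to at most $K\omega_\eta$, so
\[
\psi_N=\EE\big[e^{\ii\,\theta^\top U^\eta(0)}\big]\,\exp\Big(-\frac\eta2\sum_{j<N}\phi_j^\top\Gamma(0)\phi_j\Big)+o(1).
\]
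For almost every $u\in(-s,T)$, the vector $\phi_{n+\lfloor u/\eta\rfloor}$ tends to $\phi(u)=\sum_{p:\,t_p>u}e^{-A(t_p-u)}\theta_p$. Its norm is at most $Ke^{\lambda u}$ on $[-s_\eta,T]$, and $\lambda>0$ if $s=\infty$. By dominated convergence and the It\^o isometry,
\[
\eta\sum_{j<N}\phi_j^\top\Gamma(0)\phi_j\ \longrightarrow\ \int_{-s}^T\phi(u)^\top\Gamma(0)\phi(u)\,du=\operatorname{Var}\Big(\sum_p\theta_p^\top Y(t_p)\Big).
\]
The process $Y$ is centered and Gaussian. L\'evy's continuity theorem thus gives the required finite-dimensional convergence, with $\theta=0$ for Theorem~\ref{thm:opt} and with arbitrary $\theta$ for Theorem~\ref{thm:any}. Kolmogorov's criterion and \eqref{decomp} complete the proof. \qed

\subsection{Proof of Corollary~\ref{cor:opt}}

Choose $\kappa\in(0,\lambda)$ with $1/(2\kappa)<\liminf s_\eta/\log(1/\eta)$. Set $t_\eta=\sqrt{\log(1/\eta)}$ in case (a) and $t_\eta=s_\eta-\log(1/\eta)/(2\kappa)$ in case (b), rounded down to a multiple of $\eta$. Then $t_\eta\to\infty$, and $X^\eta(t_\eta)\to x^*$ in probability, by \eqref{rate} in case (a) and by hypothesis in case (b). In both cases the remaining time $s'_\eta=s_\eta-t_\eta$ satisfies $\eta\log s'_\eta\to0$, and $e^{-\kappa s'_\eta}\le\sqrt\eta$ for small $\eta$. Restart the clock at $t_\eta$ and apply Theorem~\ref{thm:opt} with $s'_\eta$. \qed

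\end{document}
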